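# A Counterexample and a Short Repair for Differentially Private and Byzantine-resilient Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated learning (FL) system should protect the data of its workers and keep learning when some of them are malicious. Xiang, Wang, Lin and Wang proposed a protocol for both purposes. Their main theorem states that it approaches the optimal model in logarithmically many rounds, whatever the number of Byzantine workers.

In this work, we look for a simpler proof and find that the theorem is false as stated. It fails on a least-squares problem in which every worker is honest. We therefore cannot prove it for the original protocol. Instead, we change the server's update line and prove the claimed error bound for the repaired protocol.

The repaired guarantee 1) allows any number of Byzantine workers and the same number of rounds; 2) has no privacy term and needs no lower bound on the number of workers. If the server uses a fresh block of its auxiliary data in each round, the proof is a scalar Chernoff bound followed by one recursion. If it reuses its data, one covering argument is added.

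**Keywords:** Federated learning, Byzantine resilience, Differential privacy, Convergence analysis

## 1 Introduction

In Federated Learning (FL), a server trains a model from gradients uploaded by workers. An upload can reveal the data behind it, which motivates differential privacy (DP). It can also be forged by a Byzantine worker, which motivates robust aggregation.

Xiang et al. [1] treat the two threats together. Their workers normalize per-example gradients and add Gaussian noise. Their server filters the uploads with statistical tests and a trusted auxiliary dataset. Their main guarantee [1, Theorem 4] bounds the distance from the final model to the optimum for any number of Byzantine workers. Its proof combines an imported uniform deviation lemma, a contraction lemma, a Gaussian tail bound and a five-term decomposition.

**Contributions:** We show that this guarantee cannot be proved as stated, and we give a short proof of a corrected version.

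**1) A counterexample:** The hypotheses of [1, Theorem 4] can all hold while the model stays at a constant distance from the optimum and the claimed bound tends to zero (Theorem 1). This happens for every permitted step-size rule, so no choice of hidden constants or logarithmic factors helps.

**2) A repair with a short proof:** Once the server adds a step along its own gradient and limits the length of the workers' step, the claimed bound holds (Theorem 2 and Corollary 1). The proof is self-contained and never examines the filter or the DP noise.

**3) A by-product:** The convergence bound for one honest worker [1, Theorem 1] needs no repair. We prove it at full strength, with smaller constants and no case distinction (Theorem 3).

## 2 Background and Preliminaries

### 2.1 Federated Learning

The goal is to minimize $F(w)=\mathbb E_{x\sim\mathcal P}f(x;w)$ over a set $\Theta\subseteq B(0,r\sqrt d)\subset\mathbb R^d$, starting from $w^0\in\Theta$. The minimizer $w^*$ satisfies $\nabla F(w^*)=0$, and $\mathbb E\nabla f(x;w)=\nabla F(w)$. For a dataset $S$, we write $\nabla f(S;w)$ for the average of $\nabla f(x;w)$ over $x\in S$. There are $n$ workers with $|D|$ samples each. The server holds an auxiliary dataset $D_p$ of size $m$. All norms are Euclidean.

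### 2.2 The Private and Byzantine-resilient Protocol

Round $t$ of [1, Algorithm 1] has three steps.

1) *Private upload:* Each honest worker samples $b_c$ examples and mixes their gradients at $w^{t-1}$ with a momentum term of weight $\beta$. It normalizes each resulting vector, sums them, adds $\mathcal N(0,\sigma^2I)$ and divides by $b_c$. With $q=b_c/|D|$, the noise is calibrated in [1, Theorem 3] by
$$
\epsilon<c_1q^2T,\qquad \sigma\ge c_2\,q\sqrt{T\ln(1/\delta)}/\epsilon, \tag{1}
$$
where $c_1,c_2$ are constants and $T$ is the number of rounds.

2) *Filtering:* The map $\mathbf{FirstAGG}$ replaces an upload by $0$ if it fails a norm test or a two-sided Kolmogorov–Smirnov (KS) test against a centered Gaussian. Every output has squared norm at most $\sigma^2(d+3\sqrt{2d})$. The server scores the outputs against its own gradient $g_s^t=\nabla f(D_p;w^{t-1})$ and selects $\lceil\gamma n\rceil$ of them, where $\gamma$ is a known lower bound on the honest fraction. Let $v^t$ be the sum of the selected vectors divided by $n$.

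3) *Model update:*
$$
w^t=w^{t-1}-\eta_{t-1}v^t. \tag{2}
$$

## 3 Problems and Existing Solutions

### 3.1 Problem Setting

**Attacker:** The attacker controls any number of workers and chooses their uploads adaptively. It sees the honest workers' data, their uploads and the broadcast models. As in [1], it is not given $D_p$.

**Defender:** The samples in $D_p$ are i.i.d. from $\mathcal P$. They are independent of the workers' data and of all other randomness. We use the assumptions of [1], listing the empirical Lipschitz condition separately because our shortest proof does not need it.

**Assumption 1.** On $\Theta$, the function $F$ is $\mu$-strongly convex and $\nabla F$ is $L$-Lipschitz.

**Assumption 2.** Let $x\sim\mathcal P$ and $h(x,w)=\nabla f(x;w)-\nabla f(x;w^*)$. There are positive constants $\sigma_1,\gamma_1,\sigma_2,\gamma_2$ such that, for every unit vector $u$ and every $w\in\Theta\setminus\{w^*\}$, the variables
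$$
Y_1=\langle\nabla f(x;w^*),u\rangle,\qquad Y_2=\frac{\langle h(x,w)-\mathbb Eh(x,w),u\rangle}{\|w-w^*\|}
$$
satisfy $\mathbb Ee^{\tau Y_i}\le e^{\sigma_i^2\tau^2/2}$ for $|\tau|\le1/\gamma_i$.

**Assumption 3.** For the given $\zeta\in(0,1)$, the map $\nabla f(D_p;\cdot)$ is $L_1$-Lipschitz on $\Theta$ with probability at least $1-\zeta/3$.

We read Assumption 2 per sample, as in [3], where it originates. Our counterexample also satisfies it for dataset averages.

**The guarantee under study:** Put $\kappa=\mu^2/L^2\in(0,1]$ and
$$
\rho=1-\sqrt{1-\kappa/4}-32\eta_0\Delta_2-3\eta_0L, \tag{3}
$$
where
$$
\Delta_2=\sigma_2\sqrt{\frac2m\left(d\ln\frac{\max\{L,L_1\}}{\sigma_2}+\frac d2\ln\frac md+\ln\frac{6\sigma^2r\sqrt m}{\gamma_2\sigma_1\zeta}\right)}.
$$
Following the proof in [1], we read its symbols $u,\xi,|D_0|,b_s$ as $\mu,\zeta,m,m$.

**Claim** ([1, Theorem 4]). *Suppose Assumptions 1–3 and (1) hold. Let $\eta_{t-1}\le\eta_0\|g_s^t\|$, with $\eta_0\le\mu/(2L^2)$ and $0<\rho<1$. Suppose $n,m,|D|$ are large enough and $\eta_0$ is small enough that*
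$$
\sqrt n\ge\tilde\Omega\left(\frac{\sqrt{d\ln(1/\delta)}}{\epsilon|D|}\max\left\{\sqrt{\ln\tfrac1\zeta},\frac{\ln(1/\zeta)}{r\rho\sqrt m}\right\}\right),\qquad
\frac{\eta_0\sigma_1}{\sqrt m}\le O\left(\frac{r\sqrt d}{\rho}\right). \tag{4}
$$
*Then, for any number of Byzantine workers, $T=O(\rho^{-1}\ln(\sqrt n|D|\sqrt m))$ rounds give, with probability at least $1-\zeta$,*
$$
\|w^T-w^*\|\le\tilde O\left(\frac{\sigma_1d\ln(1/\zeta)\sqrt{\ln(1/\delta)}}{\rho^2\epsilon|D|\sqrt{nm}}+\frac{\sigma_1}{\rho}\sqrt{\frac{d\ln(1/\zeta)}m}\right). \tag{5}
$$

### 3.2 Existing Solutions

Table 1 compares the requirements of the closest analyses. The earlier work falls into three lines.

| Analysis | No uniform deviation bound | No Assumption 3 | No lower bound on $n$ |
|---|:-:|:-:|:-:|
| Xiang et al. [1] | ✗ | ✗ | ✗ |
| FLTrust [2], AFLGuard [4] | ✗ | ✗ | ✓ |
| Theorem 2, reuse variant | ✗ | ✗ | ✓ |
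| Theorem 2, split variant | ✓ | ✓ | ✓ |

*Table 1: Requirements of the analyses. The rows concern different update rules.*

1) *Analyses by uniform deviation.* Chen, Su and Xu [3] control the gradient error at all points of $\Theta$ by covering the sphere and a sequence of nested balls. They then analyze inexact gradient descent. FLTrust [2] applies this scheme to a trusted server dataset, and [1] takes its lemmas from [2]. Cao and Lai [5] and AFLGuard [4] accept only updates close to the server's gradient. Our repair uses that idea: its total step direction always meets a criterion of the form $\|g-g_s\|\le\lambda\|g_s\|$, as in [4].

2) *Analyses by sample splitting.* Balakrishnan, Wainwright and Yu [6] and Prasad et al. [7] use fresh samples in each iteration, so that pointwise bounds suffice. We borrow this device. Our recursion is of the same type as those in [3, 7].

3) *Normalized gradients.* Per-example normalization is known to be biased [8, 9], and our counterexample is an extreme case of this bias. The constants in [1, Theorem 1] are those of Cutkosky and Mehta [10]. The inequality that shortens its proof is known from later work on normalized SGD; see, for example, [11].

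The tools are therefore standard. What we add is the refutation of the Claim, for which we know no earlier source, and a short route to its conclusion.

## 4 Our Approach

**Where the original proof fails:** Lemma 3 of [1] asserts that
$$
\|w-w^*-\eta_0\nabla F(w)\|\le\sqrt{1-\kappa/4}\,\|w-w^*\| \tag{6}
$$
for all $\eta_0\le\mu/(2L^2)$. In [3, Lemma 3] this is stated only for $\eta_0=\mu/(2L^2)$, and it does not extend to small steps. The left side of (6) is at least $(1-\eta_0L)\|w-w^*\|$, whereas $\rho>0$ forces $\sqrt{1-\kappa/4}<1-3\eta_0L$. Hence, *whenever $\rho>0$, inequality (6) fails at every $w\ne w^*$*.

The argument thus needs $\eta_0$ to be large enough to produce a contraction and small enough that the workers cannot undo it. No single value does both.

### 4.1 Method Overview

We use two step sizes. A step of size $\alpha=\mu/L^2$ along the server's gradient produces the contraction. The workers' step keeps the small size $\eta_0$, and the proof uses only its length.

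### 4.2 Modifying the Model Update

Let $\Theta$ be closed and convex, with Euclidean projection $\Pi_\Theta$. We replace (2) by
$$
w^t=\Pi_\Theta\left(w^{t-1}-\alpha g_s^t-\eta_{t-1}v^t\right),\qquad
\eta_{t-1}=\frac{\eta_0\|g_s^t\|}{\max\{1,\|v^t\|/2\}}. \tag{7}
$$
This $\eta_{t-1}$ is one of the step sizes permitted by the Claim. Whatever the uploads are, it gives
$$
\|\eta_{t-1}v^t\|\le2\eta_0\|g_s^t\|. \tag{8}
$$
The projection keeps the iterates where the assumptions apply. If they stay in $\Theta$ anyway, as the analysis in [1] needs, then neither the projection nor the convexity of $\Theta$ is required.

The server can compute $g_s^t$ in either of two ways.

- **Reuse:** $g_s^t=\nabla f(D_p;w^{t-1})$. Then (7) is the only change to the protocol.
- **Split:** The server fixes disjoint blocks $S_1,\dots,S_T\subseteq D_p$ of size $\lfloor m/T\rfloor$ in advance. It uses $g_s^t=\nabla f(S_t;w^{t-1})$ both in the filter and in (7).

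### 4.3 Discussions

**Privacy:** The workers run the same code as before, and (7) depends only on the uploads and on $D_p$. Any DP guarantee that a worker has against an arbitrary adaptive server is retained.

**Meaning of the guarantee:** The accuracy we prove comes from the auxiliary data. We show that the workers cannot spoil it, and we do not show that they improve it. The bound (5) has the same limitation, since its second term is a rate the server can reach alone. Our results do not bear on the experiments in [1], which use neural networks and a different step-size rule.

## 5 Theoretical Guarantees

**Failure of the original guarantee:** Let $x$ be uniform on the signed basis vectors $\{\pm e_1,\dots,\pm e_d\}$, and take
$$
f(x;w)=\frac d2\left(1-\langle x,w\rangle\right)^2,\qquad \Theta=\{w:\|w\|\le3/4\},\qquad w^0=e_1/2. \tag{9}
$$
All honest datasets are drawn i.i.d. from this distribution.

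**Theorem 1** (Counterexample). *Problem (9) satisfies Assumptions 1–3 with $\mu=L=r=1$ and $w^*=0$. Fix $d,b_c\ge1$, $\delta,\zeta\in(0,1)$ and any $\eta_0>0$ with $3\eta_0<1-\sqrt3/2$. Let $m\to\infty$ with*
$$
|D|=m,\qquad n=m^4,\qquad 1\le T=o(m),\qquad \epsilon=c_1q^2T/2,
$$
*and let $\sigma$ be the smallest value allowed by (1). Then $\rho$ tends to a constant in $(0,1)$, condition (4) holds for large $m$, and the right side of (5) tends to $0$.*

*However, under update (2) with any adaptively chosen steps $|\eta_{t-1}|\le\eta_0\|g_s^t\|$,*
$$
\Pr\left(\|w^T-w^*\|\ge1/4\right)\to1
$$
*in each of the following cases:*

*(a) all workers are honest, $\gamma=1$ and $\beta=0$;*

*(b) $m^2$ workers are honest and $\gamma=m^{-2}$, for any momentum and any attack.*

*Proof.* See Appendix A.1. ∎

The theorem covers every $\eta_0>0$ for which $\rho$ can be positive in this problem, and far more rounds than the Claim allows. In case (a), normalization removes all dependence on $w$ from the uploads. In case (b), dividing the selected vectors by $n$ makes the steps too short. The small $\epsilon$ is chosen only to comply with (1).

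**Utility and Byzantine robustness after the repair:** Define $N,\ell,\theta$ as follows, with $s=\sigma_1/((2L+L_1)\sqrt m)$.

| Variant | $N$ | $\ell$ | $\theta$ |
|---|:-:|:-:|:-:|
| Split | $\lfloor m/T\rfloor$ | $\ln(4dT/\zeta)$ | $\sqrt{2d\ell/N}$ |
| Reuse | $m$ | $\ln(3/\zeta)+d\ln(5+10r\sqrt d/s)$ | $4\sqrt{\ell/m}$ |

The requirement that $m$ be large enough now takes the explicit form
$$
N\ge2\ell\max_{i=1,2}\frac{\gamma_i^2}{\sigma_i^2},\qquad \theta\sigma_2\le\frac\mu8. \tag{10}
$$

**Theorem 2** (Byzantine Robustness). *Suppose Assumptions 1 and 2 hold, together with Assumption 3 for the reuse variant. Suppose (10) holds and $0\le\eta_0\le\kappa/(20L)$. For any number of Byzantine workers and any noise multiplier, update (7) gives, with probability at least $1-\zeta$,*
$$
\|w^T-w^*\|\le\left(1-\frac\kappa4\right)^T\|w^0-w^*\|+\frac{5\theta\sigma_1}\mu .
$$

*Proof.* See Appendix A.2. ∎

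**Corollary 1** (The Claimed Rate). *In Theorem 2, the upper bound on $\eta_0$ follows from $\rho>0$. Suppose that $\rho>0$, that $m^{3/8}\ge2r\mu/\sigma_1$, and that*
$$
\rho^{-1}\ln\sqrt m\le T\le O\left(\rho^{-1}\ln(\sqrt n|D|\sqrt m)\right).
$$
*Then, in both variants, with probability at least $1-\zeta$,*
$$
\|w^T-w^*\|\le\frac{6\theta\sigma_1}{\mu}\le\tilde O\left(\frac{\sigma_1}{L\rho}\sqrt{\frac{d\ln(e/\zeta)}m}\right).
$$

*Proof.* See Appendix A.3. ∎

This is the second term of (5) alone, and condition (4) is not needed. The factor $1/L$ takes the place of the step size $\eta_0$, which [1] absorbs into $\tilde O$ in the last line of its proof.

**Convergence with one honest worker:** Here the update is unchanged from [1]:
$$
w^t=w^{t-1}-\frac\eta{b_c}\left(\sum_{j=1}^{b_c}\frac{g_j^t}{\|g_j^t\|}+z^t\right),\qquad g_j^t=\nabla F(w^{t-1})+\xi_j^t.
$$
The noise $z^t\sim\mathcal N(0,\sigma^2I)$ is drawn independently in each round, and a zero gradient is normalized to zero.

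**Theorem 3** (Convergence Behavior). *Suppose $F>0$, $\nabla F$ is $L$-Lipschitz on $\mathbb R^d$, and $\mathbb E\|\xi_j^t\|^2\le\nu^2$ for all $j,t$. Then, for all $\eta>0$ and $T\ge1$,*
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w^t)\|\le\frac{F(w^0)}{T\eta}+L\eta\left(1+\frac{\sigma^2d}{b_c^2}\right)+4\nu .
$$

*Proof.* See Appendix A.4. ∎

The three coefficients are $1,1,4$, compared with $3,\frac32,8$ in [1, Theorem 1].

## 6 Conclusion

In this paper, we showed that the main guarantee of [1] fails for the protocol as published, even without an attacker. Its proof asks one step size to meet two incompatible conditions. Giving the server a separate step restores the claimed error bound and number of rounds for any number of Byzantine workers. With sample splitting, the repaired guarantee follows from a scalar tail bound and one recursion.

## References

[1] Z. Xiang, T. Wang, W. Lin and D. Wang. Practical differentially private and Byzantine-resilient federated learning. SIGMOD, 2023. arXiv:2304.09762. Statement numbers refer to the arXiv version.

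[2] X. Cao, M. Fang, J. Liu and N. Z. Gong. FLTrust: Byzantine-robust federated learning via trust bootstrapping. NDSS, 2021. arXiv:2012.13995.

[3] Y. Chen, L. Su and J. Xu. Distributed statistical machine learning in adversarial settings: Byzantine gradient descent. *Proc. ACM Meas. Anal. Comput. Syst.* 1(2), 2017. arXiv:1705.05491.

[4] M. Fang, J. Liu, N. Z. Gong and E. S. Bentley. AFLGuard: Byzantine-robust asynchronous federated learning. ACSAC, 2022. arXiv:2212.06325.

[5] X. Cao and L. Lai. Distributed gradient descent algorithm robust to an arbitrary number of Byzantine attackers. *IEEE Trans. Signal Process.* 67, 2019.

[6] S. Balakrishnan, M. J. Wainwright and B. Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Ann. Statist.* 45, 2017.

[7] A. Prasad, A. S. Suggala, S. Balakrishnan and P. Ravikumar. Robust estimation via robust gradient estimation. *J. R. Stat. Soc. B* 82, 2020. arXiv:1802.06485.

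[8] Z. Bu, Y.-X. Wang, S. Zha and G. Karypis. Automatic clipping: Differentially private deep learning made easier and stronger. arXiv:2206.07136, 2022.

[9] E. Shulgin, S. Khirirat and P. Richtárik. Smoothed normalization for efficient distributed private optimization. arXiv:2502.13482, 2025.

[10] A. Cutkosky and H. Mehta. Momentum improves normalized SGD. ICML, 2020. arXiv:2002.03305.

[11] F. Hübler, I. Fatkhullin and N. He. From gradient clipping to normalization for heavy tailed SGD. arXiv:2410.13849, 2024.

## A Supplementary Material

### A.1 Proof of Theorem 1

**The hypotheses hold.** For problem (9),
$$
F(w)=\frac{d+\|w\|^2}2,\qquad \nabla f(x;w)=-d\,(1-\langle x,w\rangle)\,x. \tag{11}
$$
Hence $\mu=L=1$ and $w^*=0$, and we may take $L_1=d$. The variables $\langle\nabla f(x;0),u\rangle$ and $\langle h(x,w),u\rangle/\|w\|$ lie in $[-d,d]$, and the first has mean zero. Hoeffding's lemma states that $\mathbb Ee^{\tau(X-\mathbb EX)}\le e^{d^2\tau^2/2}$ for any $X\in[-d,d]$. So Assumption 2 holds with $\sigma_1=\sigma_2=d$ and $\gamma_1=\gamma_2=1$.

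The chosen parameters make $\sigma$ a constant multiple of $m/\sqrt T$, and $1/(\epsilon|D|)=O(m)$. Thus $\Delta_2=O(\sqrt{(\ln m)/m})$ and $\rho\to1-\sqrt3/2-3\eta_0>0$. Since $\sqrt n=m^2$, condition (4) holds for large $m$, and the right side of (5) is $\tilde O(m^{-1/2})$.

**The aggregate is small.** We construct random variables $A_t$ such that $\|v^t\|\le A_t$ whenever $w^{t-1}\in\Theta$, and $\mathbb EA_t=O(1/m)$ uniformly in $t$.

In case (a), Equation (11) shows that the normalized gradient equals $-x$ at every $w\in\Theta$. So if $w^{t-1}\in\Theta$, worker $i$ uploads
$$
U_i^t=\frac1{b_c}\left(z_i^t-\sum_{j=1}^{b_c}x_{ij}^t\right),
$$
where $x_{ij}^t$ are its sampled examples and $z_i^t$ is its noise. These vectors are defined without reference to the iterates. For fixed $t$, they are independent across $i$ and symmetric about $0$, with $\mathbb E\|U_i^t\|^2\le1+\sigma^2d$.

The norm and the two-sided KS statistic are both unchanged by $g\mapsto-g$. Hence $\mathbf{FirstAGG}$ is an odd map, and it never increases the norm. The vectors $\mathbf{FirstAGG}(U_i^t)$ are therefore independent and centered. All of them are selected, because $\gamma=1$. We may take
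$$
A_t=\left\|\frac1n\sum_{i=1}^n\mathbf{FirstAGG}(U_i^t)\right\|,\qquad \mathbb EA_t\le\sqrt{\frac{1+\sigma^2d}n}=O(1/m).
$$

In case (b), the server selects $m^2$ vectors, each of norm at most $3\sigma\sqrt d$, and divides their sum by $m^4$. We may take $A_t=3\sigma\sqrt d/m^2=O(1/m)$.

**The model barely moves.** By Markov's inequality, the event $2d\eta_0\sum_{t=1}^TA_t\le1/4$ has probability $1-O(T/m)\to1$. If $w^{t-1}\in\Theta$, then $\|g_s^t\|\le2d$ by (11), so $\|w^t-w^{t-1}\|\le2d\eta_0A_t$. On the event above, induction gives $\|w^t-w^0\|\le1/4$, and hence $w^t\in\Theta$, for all $t\le T$. Since $\|w^0\|=1/2$, we conclude that $\|w^T\|\ge1/4$. ∎

### A.2 Proof of Theorem 2

Write $E_S(w)=\nabla f(S;w)-\nabla F(w)$. We begin with the scalar Chernoff bound.

**Lemma 1.** *Let $S$ consist of $N$ i.i.d. samples, where $N\ge2\ell\max_i\gamma_i^2/\sigma_i^2$. For a fixed $w\in\Theta$ and a fixed unit vector $u$, with probability at least $1-2e^{-\ell}$,*
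$$
\langle E_S(w),u\rangle\le\sqrt{2\ell/N}\,\left(\sigma_1+\sigma_2\|w-w^*\|\right).
$$

*Proof.* We have $\langle E_S(w),u\rangle=\bar Y_1+\|w-w^*\|\bar Y_2$, where $\bar Y_i$ is the average over $S$ of the variable in Assumption 2. The second term is absent if $w=w^*$. Take $\tau=\sqrt{2\ell/N}/\sigma_i\le1/\gamma_i$. Markov's inequality applied to $e^{N\tau\bar Y_i}$ gives
$$
\Pr\left(\bar Y_i>\sigma_i\sqrt{2\ell/N}\right)\le e^{-2\ell}e^{N\sigma_i^2\tau^2/2}=e^{-\ell}.
$$
A union bound over $i=1,2$ finishes the proof. ∎

We show that, with probability at least $1-\zeta$,
$$
\|g_s^t-\nabla F(w^{t-1})\|\le\theta\left(\sigma_1+\sigma_2\|w^{t-1}-w^*\|\right)\quad\text{for all }t\le T, \tag{12}
$$
and that (12) implies the theorem.

**Proof of (12) for the split variant.** The model $w^{t-1}$ depends on $D_p$ only through $S_1,\dots,S_{t-1}$, so it is independent of $S_t$. Condition on $w^{t-1}$ and apply Lemma 1 to the $2d$ vectors $\pm e_j$. Since $\|a\|\le\sqrt d\max_j|a_j|$ for every $a\in\mathbb R^d$, this gives the inequality in round $t$. The total failure probability is at most $4dTe^{-\ell}=\zeta$.

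**The recursion.** Put $y=w^{t-1}-w^*$, $G=\nabla F(w^{t-1})$ and $E=g_s^t-G$. Assumption 1 and $\nabla F(w^*)=0$ give $\langle G,y\rangle\ge\mu\|y\|^2$ and $\|G\|\le L\|y\|$. Since $\alpha\mu=\alpha^2L^2=\kappa$,
$$
\|y-\alpha G\|\le\sqrt{1-\kappa}\,\|y\|\le(1-\kappa/2)\|y\|.
$$
The bound on $\eta_0$ gives $2\eta_0L\le\kappa/10$ and $2\eta_0\le\alpha/10$. Projection onto $\Theta$ does not increase the distance to $w^*$. Using (8), then (12) and $\theta\sigma_2\le\mu/8$, we obtain
$$
\begin{aligned}
\|w^t-w^*\|&\le\|y-\alpha G\|+\alpha\|E\|+2\eta_0\left(L\|y\|+\|E\|\right)\\
&\le\left(1-\frac\kappa2+\frac\kappa{10}\right)\|y\|+\frac{11\alpha}{10}\left(\theta\sigma_1+\frac\mu8\|y\|\right)\\
&\le\left(1-\frac\kappa4\right)\|y\|+\frac\kappa4\cdot\frac{5\theta\sigma_1}\mu .
\end{aligned}
$$
The last line uses $\alpha=\kappa/\mu$ and $\frac12-\frac1{10}-\frac{11}{80}>\frac14$. Iterating over $t$ gives the stated bound. This completes the proof for the split variant.

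**Proof of (12) for the reuse variant.** Any subset of a ball of radius $R$ contains an $a$-net with at most $(1+2R/a)^d$ points. To see this, take a maximal $a$-separated subset and compare the volumes of the disjoint balls of radius $a/2$ around its points.

Choose such an $s$-net $W$ of $\Theta$ and a $\frac12$-net $V$ of the unit sphere. Then $|W||V|\le(5+10r\sqrt d/s)^d$. Every vector $g$ satisfies $\|g\|\le2\max_{u\in V}\langle g,u\rangle$, as one sees by taking $u$ within $\frac12$ of $g/\|g\|$.

Apply Lemma 1 to all pairs in $W\times V$, and invoke Assumption 3. The total failure probability is at most $2|W||V|e^{-\ell}+\zeta/3\le\zeta$. Outside this event, $E_{D_p}$ is $(L+L_1)$-Lipschitz and
$$
\|E_{D_p}(w')\|\le\theta_0\left(\sigma_1+\sigma_2\|w'-w^*\|\right)\quad\text{for all }w'\in W,\qquad \theta_0=2\sqrt{2\ell/m}.
$$
Given $w\in\Theta$, choose $w'\in W$ within distance $s$. Since $\theta_0\sigma_2\le\mu/8\le L$,
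$$
\|E_{D_p}(w)\|\le\theta_0\left(\sigma_1+\sigma_2\|w-w^*\|\right)+(2L+L_1)s\le\theta\left(\sigma_1+\sigma_2\|w-w^*\|\right).
$$
The last step uses $(2L+L_1)s=\sigma_1/\sqrt m$ and $\ell\ge1$. The bound holds at all $w\in\Theta$ simultaneously, so (12) follows and the recursion applies. ∎

### A.3 Proof of Corollary 1

Since $\sqrt{1-\kappa/4}>3/4$, Equation (3) gives
$$
\rho+3\eta_0L\le1-\sqrt{1-\kappa/4}=\frac{\kappa/4}{1+\sqrt{1-\kappa/4}}<\frac\kappa7 .
$$
Thus $\rho>0$ implies $\eta_0<\kappa/(21L)$, as Theorem 2 requires. Also $\rho<\kappa/7$, so $\kappa T/4\ge\frac78\ln m$. Both variants have $\theta\ge\sqrt{d/m}$, and therefore
$$
(1-\kappa/4)^T\|w^0-w^*\|\le2r\sqrt d\,m^{-7/8}\le\frac{\sigma_1}\mu\sqrt{\frac dm}\le\frac{\theta\sigma_1}\mu .
$$
This proves the first inequality.

In the split variant, $N\ge m/(2T)$, so $\theta\le2\sqrt{d\ell T/m}$ with $T=\tilde O(1/\rho)$ and $\ell=\tilde O(\ln(e/\zeta))$. In the reuse variant, $\ell=\tilde O(d\ln(e/\zeta))$. In both cases $\theta=\tilde O\big(\sqrt{d\ln(e/\zeta)/(\rho m)}\big)$. The second inequality now follows from $\mu=L\sqrt\kappa\ge L\sqrt\rho$. ∎

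### A.4 Proof of Theorem 3

If $g=G+\xi$ and $u$ is the normalization of $g$, then
$$
\langle G,u\rangle=\|g\|-\langle\xi,u\rangle\ge\|G\|-2\|\xi\| .
$$
Put $K=1+\sigma^2d/b_c^2$. The noise is centered and independent, so $\mathbb E\|w^{t+1}-w^t\|^2\le\eta^2K$. Smoothness and $\mathbb E\|\xi_j^{t+1}\|\le\nu$ then give
$$
\mathbb EF(w^{t+1})\le\mathbb EF(w^t)-\eta\,\mathbb E\|\nabla F(w^t)\|+2\eta\nu+\frac{L\eta^2K}2 .
$$
For the analysis, append one further step with exact gradients. Summing over $t=0,\dots,T$ and using $F>0$, we get
$$
\sum_{t=0}^T\mathbb E\|\nabla F(w^t)\|\le\frac{F(w^0)}\eta+(T+1)\left(2\nu+\frac{L\eta K}2\right).
$$
Drop the term $t=0$, divide by $T$, and use $T+1\le2T$. ∎
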